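# Sketching for Convex M-Estimators: The Optimal Dimension for Every Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many rows an oblivious sketch needs for the regression problem $\min_x\|Ax-b\|_G$, where $A\in\mathbb R^{n\times d}$, $\|y\|_G\equiv\sum_iG(y_i)$, and $G\ge0$ is any convex function with $G(0)=0$. For constant accuracy the answer is $\min\{n,d\Lambda_G(n)\}$, for an explicit parameter $\Lambda_G(n)$.

Clarkson and Woodruff obtained a constant-factor approximation from $\mathrm{poly}(d\log n)$ rows when $G$ is symmetric and grows at most quadratically. Those losses have $\Lambda_G(n)=1$. We remove both hypotheses and obtain a $(1+\varepsilon)$-approximation from $m=\tilde O(d\Lambda_G(n)/\varepsilon^4)$ rows, in one pass and $O(\mathtt{nnz}(A)+n)+\mathrm{poly}(m)$ time. If decoding time is unrestricted, $\tilde O(d\Lambda_G(n)/\varepsilon^2)$ rows suffice, and this dependence on $\varepsilon$ cannot be improved in general.

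## 1 Introduction.

An *oblivious sketch* for regression is a random matrix $S\in\mathbb R^{m\times n}$, drawn independently of $A$ and $b$, such that a good solution can be decoded from $SA$ and $Sb$. These products can be computed in one pass, maintained under additive updates, and summed across machines.

Clarkson and Woodruff [8, Theorem 3.1] showed that one such matrix, the *M-sketch*, serves every convex symmetric $G$ of at most quadratic growth. It has $\mathrm{poly}(d\log n)$ rows and gives an $O(1)$-approximation in $O(\mathtt{nnz}(A))+\mathrm{poly}(d\log n)$ time. Their hypotheses exclude quantile regression, expectile regression, and $\ell_p$ regression for $p>2$. Here we treat all convex losses, and show that the number of rows we use is nearly optimal for each of them.

**Losses.** A *loss* is a convex function $G:\mathbb R\to[0,\infty)$ with $G(0)=0$, not identically zero. It has *growth* $p$ if $G(ca)\le c^pG(a)$ for all $c\ge1$ and $a\in\mathbb R$. Write $\mathtt{OPT}\equiv\min_x\|Ax-b\|_G$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$.

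**Definition 1.1.** *The* noise capacity *of a loss $G$ is*
$$\Lambda_G(n)\equiv\sup\Big\{\sum_{i=1}^n\min\{1,y_i^2/a^2\}\ :\ a\in\mathbb R,\ G(a)>0,\ y\in\mathbb R^n,\ \|y\|_G\le G(a)\Big\}.$$

This number lies in $[1,n]$. It measures how much noise a vector can create, relative to a single residual $a$, while costing no more than that residual. Direct calculation gives the following values.

| Loss | $\Lambda_G(n)$ |
|---|---|
| Symmetric of growth 2 (Huber, Fair, $L_1$–$L_2$, $\ell_p$ for $1\le p\le2$) | $1$ |
| Quantile or expectile, with the two sides weighted in ratio $\mu\in[1,n]$ | $\Theta(\mu)$ |
| $a^2\log(e+\lvert a\rvert)$ | $\Theta(\log n)$ |
| $\lvert a\rvert^p$, $p>2$ | $n^{1-2/p}$ |
| Any symmetric loss of growth $p>2$ | at most $n^{1-2/p}$ |
| $\max\{a,0\}$, or $\cosh a-1$ | $\Theta(n)$ |

**Results.** Theorem 3.1 gives a $(1+\varepsilon)$-approximation in input sparsity time from $\tilde O(d\Lambda_G(n)/\varepsilon^4)$ rows. As in [8], the loss may be chosen after sketching: only bounds on its growth and noise capacity are needed in advance. Theorem 2.1 shows that every loss requires $\tilde\Omega(\min\{n,d\Lambda_G(n)\})$ rows, for any constant approximation factor and any decoder.

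**Corollary 1.1.** *For every fixed loss $G$ and fixed $\varepsilon>0$, the least number of rows of an oblivious sketch for $(1+\varepsilon)$-approximate regression is $\tilde\Theta(\min\{n,d\Lambda_G(n)\})$.*

*Proof.* If $G$ has finite growth, combine Theorems 2.1 and 3.1. Otherwise no bound $G(2a)\le CG(a)$ holds for all $a$, since by convexity it would give $|aG'(a)|\le CG(a)$, and so growth $C$. Hence $G(2a)>nG(a)$ for some $a$. Then $y=(a,\dots,a)$ shows $\Lambda_G(n)\ge n/4$, and $S=I$ matches Theorem 2.1. ∎

For example, the answer is $\tilde\Theta(\min\{n,dn^{1-2/p}\})$ for $\ell_p$ regression with $p>2$, and $\tilde\Theta(\min\{n,d\mu\})$ for quantile regression.

Theorem 4.1 replaces $\varepsilon^{-4}$ by $\varepsilon^{-2}$, using a decoder that takes exponential time. With Theorem 2.2, it shows that the worst case over symmetric losses of growth $p\ge2$ is $\tilde\Theta(\min\{n,dn^{1-2/p}/\varepsilon^2\})$. We leave open whether $\varepsilon^{-2}$ is attainable in polynomial time for all losses.

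**Earlier work.** Row sampling gives $(1+\varepsilon)$-approximations for M-estimators of at most quadratic growth [9, 12] and for quantile regression [13], but the sampling probabilities depend on the data.

Among oblivious sketches, Munteanu, Omlor and Woodruff [18] obtain for $\ell_1$ a constant factor from $\tilde O(d^{1+c})$ rows, and a factor $1+\varepsilon$ from $(d\log n/\varepsilon)^{O(1/\varepsilon)}$ rows. Median estimators give nearly linear dimension for $\ell_p$ with $p<2$, at the price of a non-convex problem; see [15]. Munteanu and Omlor [16] post-process a sketch of polynomial size to get a factor $1+\varepsilon$ for $\ell_p$ with $p\le2$, and for some asymmetric losses under a condition on the data. For $p>2$, Woodruff and Zhang [22] use $\tilde O(n^{1-2/p}d^{1+2/p}+d^{5+4p})$ rows for distortion $O((d\log d)^{2/p})$. Song et al. [20] handle all symmetric norms, with an approximation guarantee that is at least $\sqrt d$.

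Characterizations are known for estimating the cost of a single vector in a stream [2, 3, 4], and $\Lambda_G$ is analogous to the squared modulus of concentration of [2]. These results do not determine the dependence on $d$ or give an efficient regression algorithm.

### 1.1 Techniques.

**Lower bounds.** Frequency moment lower bounds hide a spike in Gaussian noise [1]. We hide a direction $v\in\mathbb R^d$ in a few rows of a Gaussian matrix, and give those rows large residuals. A good solution must correlate with $v$, which requires learning something about many of its coordinates. This is the source of the factor $d$.

**The sketch.** Like the M-sketch [8, 21], which builds on [11], our sketch sums random subsets of the rows at geometrically varying rates. As in [17], we omit random signs, so that the sign of a large residual survives. We center each sum instead.

**Reweighting.** The M-sketch counts one residual at several levels, which costs a constant factor. Counting a bucket only when its value lies in the range belonging to its level removes this loss, but destroys convexity. We therefore use several independent sketches, all computed in the same pass. In round $k$, the current residual $y_k$ selects the buckets of sketch $k$. The selected buckets define a convex function $F_k$, which in expectation overestimates no fixed vector by more than a negligible amount.

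The function $F_k$ can underestimate vectors far from $y_k$. We bound the deficit by a Hellinger-type distance, and pay for it with the curvature of a sketched entropy. The iteration is follow-the-regularized-leader [19]. Running an iterative method on sketches prepared in one pass also appears in [14], for stochastic gradient descent.

### 1.2 Outline.

The lower bounds are in §2. The sketch and its polynomial-time decoder are in §3. The optimal dependence on $\varepsilon$ is obtained in §4.

## 2 Lower Bounds.

A random $S\in\mathbb R^{m\times n}$ is a *$\kappa$-sketch* for $G$ if there is a decoder that, for every $A$ and $b$, given $(S,SA,Sb)$, returns $\hat x$ with $\|A\hat x-b\|_G\le\kappa\,\mathtt{OPT}$ with probability at least $2/3$.

**Theorem 2.1.** *(Lower Bound for Every Loss) Let $G$ be a loss, $\kappa\ge1$ and $n\ge16$. Every $\kappa$-sketch for $G$ has*
$$m=\Omega\left(\frac{\min\{n,d\Lambda_G(n)\}}{\kappa^4\log^3n}\right),$$
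*with an absolute implied constant.*

**Theorem 2.2.** *(Dependence on the Accuracy) Fix $p\ge2$ and let $G(a)=\max\{|a|,|a|^p\}$. For $\varepsilon\le1/20$ and $n$ large enough, every $(1+\varepsilon)$-sketch for $G$ has $m=\Omega(\min\{n,dn^{1-2/p}/\varepsilon^2\}/\log^2n)$.*

Both proofs use random inputs, so by averaging we may fix $S$ and the coins of the decoder. The inputs are built from the matrix
$$Z\equiv s\Gamma+\mathbf 1_Tv^\top\in\mathbb R^{N\times r},\qquad N,r\le n.$$
Here $\Gamma$ has independent standard Gaussian entries, $v\sim\mathcal N(0,\omega^2I_r)$, and $T$ is a uniformly random $k$-subset of $[N]$, all independent. Let $Z_i$ denote row $i$, and let $\bar z$ be the average of the rows in $T$. By standard Gaussian estimates, for a large absolute constant $C$, with probability at least $0.98$,
$$\|v\|_1\ge\omega r/C\qquad\text{and}\qquad|\Gamma_i\cdot\mathrm{sign}(v)|\le C\sqrt{r\log n}\ \text{ for all }i.\tag{2.1}$$

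**Lemma 2.1.** *(Hidden Direction) Suppose $s^2\le k\omega^2$. Let $S'$ be a fixed matrix with $m$ rows, and let $\hat x$ be a function of $(T,S'Z)$. With probability at least $0.48$,*
$$\bar z\cdot\hat x\ge-\beta\|\hat x\|_1,\qquad\text{where }\beta=O\Big(\frac{\omega^2}{s}\sqrt{\frac{k(m+k)\log n}{N}}\Big).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the row space of $S'$, and $u\equiv\Pi\mathbf 1_T$. We have $\mathbf E[\mathbf 1_T\mathbf 1_T^\top]\preceq(k/N)I+(k/N)^2\mathbf 1\mathbf 1^\top$, so $\mathbf E\|u\|_2^2\le k(m+k)/N$. With probability $0.99$, $\|u\|_2^2$ is at most 100 times this bound.

Given $T$, the columns of $Z$ are independent centered Gaussian vectors. Column $l$ of $\Pi Z$ has covariance $s^2\Pi+\omega^2uu^\top\succeq s^2\Pi$, and its covariance with $\bar z_l$ is $(\omega^2+s^2/k)u$. So each coordinate of $\mu\equiv\mathbf E[\bar z\mid T,\Pi Z]$ is a centered Gaussian of variance at most $4\omega^4\|u\|_2^2/s^2$. Hence $\|\mu\|_\infty\le\beta$ with probability at least $0.98$ overall.

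Given $(T,\Pi Z)$, the vector $\hat x$ is fixed and $\bar z-\mu$ is a centered Gaussian. Thus $(\bar z-\mu)\cdot\hat x\ge0$ with probability at least $1/2$. ∎

We describe an input by listing its residuals as affine functions of $x\in\mathbb R^r$. Unused rows and columns are zero. In both constructions, everything but $Z$ is determined by $T$. So Lemma 2.1 applies, with $S'$ the columns of $S$ that multiply $Z$.

### 2.1 Proof of Theorem 2.1.

First, $m\ge r_0\equiv\min\{d,\lfloor n/2\rfloor\}$. To see this, take the residuals $\pm(x_l-x^0_l)$ for $l\le r_0$, where $x^0$ is Gaussian with very large variance. Then $\mathtt{OPT}=0$, and zero cost forces $\hat x$ to lie within a bounded distance of $x^0$. Fewer than $r_0$ linear measurements of $x^0$ cannot achieve this.

Next choose $a,y$ attaining at least half the supremum in Definition 1.1. By reflection assume $a>0$, and put $\theta\equiv G(a)$. Clip the entries of $y$ to $[-a,a]$. Discard those of magnitude below $a/(2\sqrt n)$, which contribute at most $1/4$. Group the others by sign and dyadic magnitude, and keep one sixteenth, rounded up, of the group contributing most. This gives an integer $N_0\le n/8$ and a real $u$ with
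$$0<|u|\le a,\qquad N_0G(u)\le\theta,\qquad\Lambda_0\equiv N_0u^2/a^2=\Omega(\Lambda_G(n)/\log n).$$
If $\Lambda_0<1$, the bound $m\ge r_0$ suffices. Otherwise set
$$r\equiv\min\{d,\lfloor n/8\Lambda_0\rfloor\},\quad k\equiv\lceil ru^2/a^2\rceil,\quad N\equiv kN_0,\quad s\equiv\frac{|u|}{2C\sqrt{r\log n}},\quad\omega\equiv\frac{8C\kappa a}{r}.$$
Then $1\le k\le r\le m$, $N+2r\le n$, and $s^2\le k\omega^2$. Choose $\xi>0$ with $G(\xi)+G(-\xi)=k\theta/r$. The residuals are
$$8\kappa a+Z_i\cdot x\ \ (i\in T),\qquad u/2+Z_i\cdot x\ \ (i\notin T),\qquad\pm\xi x_l\ \ (l\le r).$$

Assume (2.1). There is $\alpha\in[0,1]$ such that $x=-\alpha\,\mathrm{sign}(v)$ has $v\cdot x=-(8\kappa-\frac12)a$. At this $x$, residuals of the first kind lie in $[0,a]$, and those of the second kind lie between $0$ and $u$. Each of the three kinds costs at most $k\theta$, so $\mathtt{OPT}\le3k\theta$.

Suppose $\hat x$ costs at most $3\kappa k\theta$. By convexity, a coordinate with $|\hat x_l|\ge1$ costs at least $|\hat x_l|k\theta/r$, so $\|\hat x\|_1\le4\kappa r$. By Jensen's inequality,
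$$G(8\kappa a+\bar z\cdot\hat x)\le3\kappa\theta<G(4\kappa a).$$
Therefore $\bar z\cdot\hat x<-4\kappa a\le-(a/r)\|\hat x\|_1$.

If $\beta\le a/r$ in Lemma 2.1, the decoder thus fails with probability at least $0.46$. So $\beta>a/r$, which rearranges to $m+k=\Omega(r\Lambda_0/(\kappa^4\log^2n))$. Finally, $k\le m$ and $r\Lambda_0\ge\min\{d\Lambda_0,n/16\}$. ∎

### 2.2 Proof of Theorem 2.2.

Let $a\equiv n^{1/p}$. We may assume $\varepsilon\ge1/a$, since raising $\varepsilon$ to $1/a$ leaves the claimed bound unchanged. Set
$$r\equiv\min\{d,\lfloor\varepsilon^2a^2\rfloor\},\quad k\equiv1,\quad N\equiv\lfloor n/2\rfloor,\quad s\equiv\frac1{2C\sqrt{r\log n}},\quad\omega\equiv\frac{8C\varepsilon a}r.$$
Then $s\le\omega$ and $r\le\varepsilon^2n$. The residuals are $a+Z_i\cdot x$ for $i\in T$, and $\frac12+Z_i\cdot x$ for $i\notin T$, together with $\lfloor n/4r\rfloor$ copies of each pair $(1\pm x_l)/2$. The cost $F_0$ of $x=0$ is at most $2n$.

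Let $w\equiv\sum_{i\notin T}Z_i$. With probability $0.99$, $\|w\|_\infty\le\sqrt{n/r}\le\varepsilon n/r$. Assume this and (2.1). Take $x=-\alpha\,\mathrm{sign}(v)$ with $v\cdot x=-8\varepsilon a$, so that $\alpha\le1$. The residual in $T$ lies in $[0,(1-7\varepsilon)a]$. All others lie in $[0,1]$, where $G$ is linear. Hence $\mathtt{OPT}\le F_0-6\varepsilon n$, and $(1+\varepsilon)\mathtt{OPT}\le F_0-4\varepsilon n$.

By convexity, the cost of any $\hat x$ is at least
$$F_0+w\cdot\hat x+\frac{pn}a\,\bar z\cdot\hat x+\frac n{8r}\sum_l(|\hat x_l|-1)_+.$$
If $\bar z\cdot\hat x\ge-\frac{\varepsilon a}{pr}\|\hat x\|_1$, this is at least $F_0-2\varepsilon n$, and the decoder fails. So $\beta>\varepsilon a/(pr)$ in Lemma 2.1. This gives $m+1=\Omega(nr/(\varepsilon^2a^2\log^2n))$, as required. ∎

## 3 Reweighted Sketches for Convex Losses.

Running times are in the real RAM model. We assume that $G$, its one-sided derivatives, and the two branches of its inverse can be evaluated in unit time. From now on, implied constants depend only on $p$.

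**Theorem 3.1.** *(Input Sparsity Time Regression for Convex Losses) Let $p,\Lambda\ge1$ and $\varepsilon\in(0,1)$. There is $m=O(d\Lambda\varepsilon^{-4}\log^{14}n)$ such that, if $m\le n$, there is a random matrix $S$ with $O(m)$ rows and the following property. For every $A$, $b$, and every loss $G$ of growth $p$ with $\Lambda_G(n)\le\Lambda$, an algorithm given $SA$ and $Sb$ finds in $\mathrm{poly}(m)$ time, with probability at least $9/10$, a vector $\hat x$ with*
$$\|A\hat x-b\|_G\le(1+\varepsilon)\mathtt{OPT}.$$
*The products $SA$ and $Sb$ can be computed in expected time $O(\mathtt{nnz}(A)+n)+\mathrm{poly}(m)$.*

If $m>n$, the identity is a smaller sketch. The proof is in §3.7.

### 3.1 The Parameters and the Sketch.

Let $c>0$ be small enough in terms of $p$. Except in the final count of rows, implied constants do not depend on $c$. Put
$$L\equiv\lceil\log_2n\rceil,\quad B\equiv10^4L,\quad\eta\equiv\frac{c\varepsilon}{L^2},\quad\rho\equiv\frac{\eta^2}{\Lambda L^4},\quad M\equiv\Big\lceil\frac{dL}{\rho\eta}\Big\rceil,\quad k_{\max}\equiv\lceil1/\eta\rceil.$$
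*Level* $j$ has threshold $\theta_j\equiv2^j/n^3$ and rate $q_j\equiv\rho\theta_j$. Here $0\le j\le J$, and $J$ is least with $\theta_J\ge B$. Let
$$m\equiv(k_{\max}+2)(J+1)M=O(d\Lambda\varepsilon^{-4}L^{14}).$$
Since $m\le n$, the number $n$ is large, $J+1\le4L$, and both $8\Lambda B/\eta$ and $1/(\rho\eta)$ are at most $m$.

A *bucket of rate* $q$ is a random vector with entries $\delta_i-q$, where the $\delta_i$ are independent Bernoulli variables of mean $q$. Call level $j$ *dense* if $q_j>1/m$. To apply the dense levels quickly, we first hash. Let $U\equiv m^{40}$, let $g:[n]\to[U]$ be uniformly random, and define $P\in\mathbb R^{U\times n}$ by
$$(Py)_u\equiv\sum_{i:g(i)=u}y_i-\frac1U\sum_iy_i.$$

If level $j$ is not dense, a *row of level* $j$ is a bucket of rate $q_j$ in $\mathbb R^n$. If it is dense, the row is $P^\top z$, for a bucket $z$ of rate $q_j$ in $\mathbb R^U$. In both cases its entries lie in $[-1,1]$. A *block* has $M$ rows of each level.

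The matrix $S$ contains $k_{\max}+2$ blocks, with all rows independent given $P$. It also contains an independent $\ell_2$ embedding $\Pi$ with $O(d)$ rows. Let $V$ be the column span of $[A\ b]$. With probability $0.99$, $\|\Pi y\|_2=(1\pm\frac12)\|y\|_2$ for all $y\in V$. The sparse embedding of [7] followed by a Gaussian matrix has this property, and can be applied in $O(\mathtt{nnz}(A)+n)+\mathrm{poly}(d)$ time.

The rates of the non-dense levels sum to at most $2/m$, so each input row enters at most two of their buckets in expectation. Centering needs only the column sums. The dense levels cost $\mathrm{poly}(m)$ once $P[A\ b]$ is known. This proves the claimed sketching time.

### 3.2 Preliminary Definitions and Lemmas.

Let $h(u)\equiv\min\{u^2,|u|\}$, and define the *energy* of $y$ at scale $t$ as $e_t(y)\equiv\sum_ih(y_i/t)$. Note that $\Lambda<n/4$.

**Lemma 3.1.** *(Energy) The loss $G$ vanishes only at $0$. For all $a\ne0$ and $y\in\mathbb R^n$,*
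$$G(-a)\ge G(a)/2\Lambda\qquad\text{and}\qquad e_{|a|}(y)\le\Lambda\big(1+2\|y\|_G/G(a)\big).$$

*Proof.* If $G$ vanishes on a half-line, then $\Lambda_G(n)=n$. If its zero set has an endpoint $u\neq0$, then $a=2u$ and $y=(u,\dots,u)$ give $\Lambda_G(n)\ge n/4$. Both are impossible. If $G(-a)<G(a)/2\Lambda$, then $\lfloor\Lambda\rfloor+1$ copies of $-a$ contradict $\Lambda_G(n)\le\Lambda$.

It follows by convexity that an entry with $|y_i|>|a|$ has $h(y_i/a)\le2\Lambda G(y_i)/G(a)$. The same bound is trivial if $|y_i|\le|a|$ and $G(y_i)>G(a)$. Let $F$ be the total cost of the remaining entries. They can be packed greedily into at most $1+2F/G(a)$ groups, each of cost at most $G(a)$. Each group has energy at most $\Lambda$. ∎

Let $t(\theta)\equiv\min\{|a|:G(a)=\theta\}$, $t_j\equiv t(\theta_j)$, and $\mathcal K\equiv\{y\in V:\|y\|_G\le B\}$. By Lemma 3.1, for $y\in\mathcal K$ and $0<\theta\le2B$,
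$$e_{t(\theta)}(y)\le4\Lambda B/\theta,\qquad\|y\|_2\le8\,t(\theta)\Lambda B/\theta.\tag{3.1}$$

**Capped losses.** Let $G_j$ agree with $G$ on the interval $\{G\le4\theta_j\}$, and continue along tangent lines outside it. Then $G_j$ is convex, $0\le G_j\le G$, and $\min\{G_j,4\theta_j\}=\min\{G,4\theta_j\}$. Growth $p$ gives $|aG'(a)|\le pG(a)$, so $G_j$ is $(4p\theta_j/t_j)$-Lipschitz.

If $N$ is the gauge of that interval, then $G_j\le4p\theta_jN$ and $4\theta_jN\le4\theta_j+G_j$. Since $N$ is subadditive,
$$G_j\Big(\sum_iu_i\Big)\le p\sum_i\big(4\theta_j+G_j(u_i)\big).\tag{3.2}$$

**Tests.** A *test of level* $j$ is a function $\Psi:[0,\infty)^2\to\mathbb R$ that vanishes on $[0,\theta_j/2]^2$ and satisfies, for all $w,w'$,
$$|\Psi(w)-\Psi(w')|=O\big((1+\|w\|_1/\theta_j)\,\|w-w'\|_1\big).\tag{3.3}$$
Write $\psi(u,u')\equiv\Psi(G_j(u),G_j(u'))$. The true value of the test, and its estimate from a block, are
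$$[\Psi](y,y')\equiv\sum_i\psi(y_i,y_i'),\qquad\langle\Psi\rangle(y,y')\equiv\frac1{Mq_j}\sum_z\psi(z\cdot y,z\cdot y'),$$
where $z$ ranges over the rows of level $j$ in the block.

### 3.3 Distribution into Buckets.

Let $K\equiv\lceil12\ln(1/\rho)\rceil=O(L)$. A vector $y$, of any dimension, is *tame at level* $j$ if
$$e_{t_j}(y)=O(\Lambda B/\theta_j)\qquad\text{and}\qquad\sum_{i:|y_i|\ge t_j/2K}G_j(y_i)=O(B).$$
By (3.1), members of $\mathcal K$ are tame at every level.

**Lemma 3.2.** *(One Bucket) Let $y,y'$ be tame at level $j$, let $\Psi$ be a test of level $j$, and let $z$ be a bucket of rate $q_j$. Then*
$$q_j^{-1}\,\mathbf E\,\psi(z\cdot y,z\cdot y')=[\Psi](y,y')\pm O(\eta).\tag{3.4}$$

*Proof.* Drop the index $j$ from $q,\theta,t$, and put $\sigma\equiv\eta/B$. Let $I\equiv\{G\le\theta/2\}=[-a_-,a_+]$. Convexity and Lemma 3.1 give $t/2\le a_\pm\le\Lambda t$. By (3.3),
$$|\psi(u,u')|=O\big(G_j(u)+G_j(u')\big),\qquad|\psi(u,u')|=O(\theta/t)\big(\mathrm{dist}(u,I)+\mathrm{dist}(u',I)\big).\tag{3.5}$$

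Let $H$ be the set of $i$ for which $y_i$ or $y_i'$ lies outside $I/K$. Define $H_0\subseteq H$ likewise with $I/2$. Put $f_i\equiv G_j(y_i)+G_j(y_i')$. A number outside $I/K$ has magnitude above $t/2K$ and capped cost at least $\theta/2K^p$. So tameness gives
$$\sum_{i\in H}(\theta+f_i)=O(K^pB),\qquad\sum_{i\in H_0}(\theta+f_i)=O(B).$$
Let $\nu\equiv q|H|=O(\rho K^pB)$. Since $K^{2p}\sqrt\rho=O(1)$,
$$K^p\nu=O(\sqrt\rho\,B)=O(\sigma),\qquad q\,e_t(y)=O(\rho\Lambda B)=O(\sigma^2).$$

*The noise.* Write $z\cdot y=\sum_{i\in H}\delta_iy_i+E$, where
$$E\equiv W-q\sum_{i\in H}y_i,\qquad W\equiv\sum_{i\notin H}z_iy_i.$$
Define $E'$ likewise for $y'$. The pair $(E,E')$ is independent of $(\delta_i)_{i\in H}$. We have $|E-W|\le t(\nu+qe_t(y))=O(\sigma t)$, which is at most $t/8$. Bounding entries of magnitude at most $t$ by their variance, and the others by their first moment,
$$\mathbf E|W|\le t\sqrt{qe_t(y)}+2tqe_t(y).$$
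Hence $\mathbf E|E|=O(\sigma t)$.

For the tail, let $\lambda\equiv K/a_+\le2K/t$. For $i\notin H$ we have $\lambda y_i\le1$. Since $e^u-1-u\le h(u)$ for $u\le1$,
$$\mathbf Ee^{\lambda W}\le\exp\Big(q\sum_ih(\lambda y_i)\Big)\le\exp\big(4K^2qe_t(y)\big)=O(1).$$
Therefore
$$\mathbf E(E-a_+/2)_+\le\mathbf E(W-a_+/4)_+\le\lambda^{-1}e^{-K/4}\,\mathbf Ee^{\lambda W}=O(\Lambda t\rho^3).$$
The negative side is the same, so $\mathbf E\,\mathrm{dist}(E,I/2)=O(t\rho^2)$. The same bounds hold for $E'$.

Call $i\in H$ *chosen* if $\delta_i=1$. We split the left side of (3.4) into three cases.

*Case: nothing is chosen, or exactly one index is chosen and it lies outside $H_0$.* Then $\mathrm{dist}(z\cdot y,I)\le\mathrm{dist}(E,I/2)$, and likewise for $y'$. By (3.5) the contribution is $O(\theta\rho^2/q)=O(\rho)$.

*Case: exactly one index $i$ is chosen, and $i\in H_0$.* For each $i$ this has probability $q(1-O(\nu))$. By (3.3), the conditional mean of $\psi$ is $\psi(y_i,y_i')\pm O(\sigma(\theta+f_i))$. Also $\psi(y_i,y_i')=O(f_i)$, and it is zero for $i\notin H_0$. The contribution is $[\Psi](y,y')\pm O(\sigma B)$.

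*Case: at least two indices are chosen.* By (3.5), (3.2) and the bounds on $\mathbf E|E|$ and $\mathbf E|E'|$, the conditional mean of $|\psi|$ is $O(\sum_{i\in H}\delta_i(\theta+f_i))$. A given index is chosen along with another with probability at most $q\nu$. The contribution is $O(\nu K^pB)=O(\sigma B)$. ∎

### 3.4 Leverage Scores.

We next show that hashing does no harm at the dense levels. As in [7, 8], we isolate the rows of large leverage.

**Lemma 3.3.** *(Hashing) There is an event $\mathcal E$, depending only on $g$ and $V$ and of probability at least $0.99$, under which the following holds. For all $y,y'\in\mathcal K$, every level $j$, and every test of level $j$, (3.4) holds for a random row $z$ of level $j$.*

*Proof.* Only dense levels need proof. Let $w_i$ be the rows of a matrix whose columns are an orthonormal basis of $V$, and let $D\equiv\dim V\le m$. Put $\tau\equiv m^{-18}$, $\gamma\equiv m^{-4}$, and $Q\equiv\{i:\|w_i\|_2^2>\tau\}$, so that $|Q|\le m^{19}$. Let $W$ be the basis matrix with the rows in $Q$ set to zero. The event $\mathcal E$ is that:

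1. $g$ is injective on $Q$;
2. every row of $PW$ has norm at most $\gamma/2$;
3. $\|W^\top P^\top PW-(1-1/U)W^\top W\|_F\le\gamma^2/4$.

The first fails with probability at most $|Q|^2/U\le m^{-2}$.

For the second, row $u$ of $PW$ is a sum of independent centered vectors $X_i=(\mathbf 1[g(i)=u]-1/U)w_i$, over $i\notin Q$. Its fourth moment is at most
$$3\Big(\sum_i\mathbf E\|X_i\|^2\Big)^2+\sum_i\mathbf E\|X_i\|^4\le3D^2/U^2+\tau D/U.$$
Markov's inequality and a union bound over $u$ give failure probability $O(1/m)$.

For the third, the entries of $P^\top P$ above the diagonal are $\mathbf 1[g(i)=g(l)]-1/U$. They are centered and uncorrelated, with variance at most $1/U$. So the squared norm has mean at most $2D^2/U$, and Markov's inequality applies again.

Assume $\mathcal E$, let $y\in\mathcal K$, and let level $j$ be dense. By (3.1), $\gamma\|y\|_2\le t_j/m^2$. Let $\bar y$ be $y$ with the entries in $Q$ set to zero. Then
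$$Py=\sum_{i\in Q}y_i\mathbf e_{g(i)}+\zeta,\qquad\zeta\equiv P\bar y-\frac{\sum_{i\in Q}y_i}U\mathbf 1.$$
The last term has $\ell_2$ norm at most $\sqrt{|Q|/U}\,\|y\|_2\le\gamma\|y\|_2/2$. Hence
$$\|\bar y\|_\infty,\ \|\zeta\|_\infty\le t_j/m^2,\qquad\|\zeta\|_2\le\|\bar y\|_2+t_j/m^2.$$
Since $h(u+u')\le4h(u)+4h(u')$, it follows that $e_{t_j}(Py)=O(e_{t_j}(y)+1)$.

An entry of $Py$ of magnitude at least $t_j/2K$ comes from some $i\in Q$ with $|y_i|\ge t_j/4K$. There are $O(K^2\Lambda B/\theta_j)$ such $i$, and hashing changes the capped cost of each by $O(\theta_j/m^2)$. So $Py$ is tame, and likewise $Py'$.

In the same way, only the $O(\Lambda B/\theta_j)$ indices $i\in Q$ with $\max\{|y_i|,|y'_i|\}\ge t_j/4$ contribute to $[\Psi](y,y')$ or to $[\Psi](Py,Py')$. By (3.3), these two sums differ by $O(\Lambda B/m^2)=O(\eta)$. Now apply Lemma 3.2 to $Py$ and $Py'$. ∎

From here on we fix $P$ satisfying $\mathcal E$.

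### 3.5 Net Argument.

**Lemma 3.4.** *(Uniform Estimate) Let $\Psi$ be a test of level $j$ that is $O(1)$-Lipschitz and has $|\Psi|=O(\theta_j)$. With probability at least $1-n^{-10}$ over a block, everywhere on $\mathcal K\times\mathcal K$,*
$$\big|\langle\Psi\rangle-[\Psi]\big|\le\tfrac1{16}[\Psi^2/\theta_j]+O(\eta).$$

*Proof.* The function $\Psi^2/\theta_j$ is also an $O(1)$-Lipschitz test. Fix $y,y'$ and let $v\equiv[\Psi^2/\theta_j](y,y')$. The estimate $\langle\Psi\rangle$ averages $M$ independent variables of magnitude $O(1/\rho)$. By Lemma 3.3, they have mean $[\Psi]\pm O(\eta)$ and second moment at most $(v+O(\eta))/\rho$. Since $dL/(\rho M)\le\eta$, Bernstein's inequality bounds the error by $O(\sqrt{\eta v}+\eta)\le v/16+O(\eta)$, with failure probability at most $n^{-50d}$.

By (3.1), $\mathcal K$ lies in a Euclidean ball of radius $t_jn^4$. So it has a $(t_j/n^2)$-net of size at most $(3n^6)^{d+1}$. Take a union bound over pairs of net points. Moving to the nearest pair changes $\langle\Psi\rangle$ by $O(n^{-3/2}/\rho)$, and each true value by $O(Bn^{-3/2})$. Both changes are $O(\eta)$. ∎

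### 3.6 Contraction and Dilation Bounds.

For $f\ge0$ define
$$s_j(f)\equiv\min\{1,(f/\theta_j-1)_+\},\qquad\phi_j(f)\equiv\int_0^fs_j,\qquad\chi_j\equiv s_{j-1}-s_j\quad(j\ge1).$$
The *window* $\chi_j$ is non-negative and supported on $[\theta_j/2,2\theta_j]$. For $f\le B$,
$$\sum_{j=0}^J\theta_js_j(f)=(f-\theta_0)_+,\qquad\sum_{j=1}^J\chi_j(f)=s_0(f).\tag{3.6}$$
A block defines a *regularizer* and a *reweighted cost*:
$$R(y)\equiv\sum_{j=0}^J\frac1{Mq_j}\sum_z\phi_j\big(G_j(z\cdot y)\big),\qquad F(y\mid y')\equiv\sum_{j=1}^J\frac1{Mq_j}\sum_z\chi_j\big(G_j(z\cdot y')\big)\,G_j(z\cdot y).$$
The inner sums run over the rows of level $j$. Both functions are non-negative, convex in $y$, and computable from the sketch. We compare them through
$$\Delta(y,y')\equiv\sum_i\frac{(G(y_i)-G(y_i'))^2}{\max\{G(y_i),G(y_i')\}},\qquad\text{with }0/0=0.$$

**Lemma 3.5.** *(Dilation) For fixed $y,y'\in\mathcal K$,*
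$$\mathbf ER(y)\le4L\|y\|_G+O(L\eta),\quad\mathbf EF(y\mid y')\le\|y\|_G+O(L\eta),\quad\mathbf EF(y'\mid y')\ge\|y'\|_G-O(L\eta).$$

*Proof.* The functions $\phi_j(f)$ and $\chi_j(f')f$ of $(f,f')$ are tests of level $j$. Apply Lemma 3.3, and use $\phi_j(f)\le f$, $G_j\le G$ and (3.6). For the last bound, $G_j=G$ wherever the window is nonzero, and $s_0(f')f'\ge f'-2\theta_0$ with $n\theta_0\le\eta$. ∎

**Lemma 3.6.** *(Curvature) With probability at least $1-n^{-9}$, for all $y,y'\in\mathcal K$,*
$$R(y)+R(y')-2R\Big(\frac{y+y'}2\Big)\ge\frac{\Delta(y,y')}{16}-O(L\eta).\tag{3.7}$$
*In that case, every $y\in V$ with $R(y)\le600L$ lies in $\mathcal K$.*

*Proof.* Since $\phi_j$ is convex with a $(1/\theta_j)$-Lipschitz derivative,
$$\phi_j(f)\ge\phi_j(\bar f)+s_j(\bar f)(f-\bar f)+\tfrac{\theta_j}2\big(s_j(f)-s_j(\bar f)\big)^2.$$
Adding this for $f$ and $f'$, with $\bar f=(f+f')/2$, gives
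$$\phi_j(f)+\phi_j(f')-2\phi_j(\bar f)\ge\tfrac14\Psi_j(f,f'),\qquad\Psi_j(f,f')\equiv\theta_j\big(s_j(f)-s_j(f')\big)^2.$$
As $G_j$ is convex and $\phi_j$ is non-decreasing, the left side of (3.7) is at least $\frac14\sum_j\langle\Psi_j\rangle$. We have $\Psi_j^2/\theta_j\le\Psi_j$, so by Lemma 3.4 this is at least $\frac18\sum_j[\Psi_j]-O(L\eta)$.

Let $B\ge f\ge f'$, with $f>0$. By (3.6), $\sum_j\theta_j(s_j(f)-s_j(f'))\ge(f-f'-\theta_0)_+$. Only levels with $\theta_j<f$ contribute, and their thresholds sum to at most $2f$. By Cauchy–Schwarz,
$$\sum_j\Psi_j(f,f')\ge\frac{(f-f'-\theta_0)_+^2}{2f}\ge\frac{(f-f')^2}{2f}-\theta_0.$$
Since $s_j\circ G_j=s_j\circ G$, summing over coordinates proves (3.7).

If $y\in V$ has $\|y\|_G=B$, then (3.7) with $y'=0$ gives $R(y)\ge B/16-O(L\eta)>600L$. Both $R$ and $\|\cdot\|_G$ are non-decreasing along rays from the origin, so the last claim follows. ∎

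**Lemma 3.7.** *(Contraction) With probability at least $1-n^{-9}$, for all $y,y'\in\mathcal K$,*
$$F(y\mid y')-F(y'\mid y')\ge\|y\|_G-\|y'\|_G-2\Delta(y,y')-O(L\eta).$$

*Proof.* Let $\Psi_j(f,f')\equiv\chi_j(f')(\min\{f,4\theta_j\}-f')$. The left side is at least $\sum_j\langle\Psi_j\rangle$, and Lemma 3.4 applies to each $\Psi_j$. The value of $\Psi_j$ is the same on capped and uncapped costs. Write $\delta\equiv(f-f')^2/\max\{f,f'\}$.

On the support of $\chi_j$ we have $2f'\le4\theta_j$. Also $\min\{f,2f'\}\ge f-\delta$. So for $f'\le B$,
$$\sum_j\Psi_j(f,f')\ge s_0(f')\big(\min\{f,2f'\}-f'\big)\ge f-f'-\delta-2\theta_0.$$
Hence $\sum_j[\Psi_j]\ge\|y\|_G-\|y'\|_G-\Delta(y,y')-O(\eta)$.

Next, $\Psi_j^2/\theta_j\le16\chi_j(f')\delta$. This is immediate if $f\le4\theta_j$. If $f>4\theta_j$, then on the support of $\chi_j$ we have $\delta\ge f/4>\theta_j$ and $|\Psi_j|\le4\theta_j\chi_j(f')$. So the errors in Lemma 3.4 sum to at most $\Delta(y,y')+O(L\eta)$. ∎

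### 3.7 Proof of Theorem 3.1.

A *residual* is a vector $Ax-b$, which the algorithm represents by $x$. Let $y^*$ be an optimal residual. Dividing $G$ by a constant changes neither $p$ nor $\Lambda$, so the lemmas apply to any such rescaling.

**Finding the scale.** Let $r\equiv\min_x\|\Pi(Ax-b)\|_2$. If $r=0$, the minimizer has $Ax=b$, and we return it. Otherwise let $\Gamma\equiv\max\{G(r),G(-r)\}$. Some residual has all entries at most $2r$ in magnitude, and every residual has an entry of magnitude at least $r/(2\sqrt n)$. By growth and Lemma 3.1,
$$\Gamma n^{-p-1}\le\mathtt{OPT}\le\Gamma n^2/2.$$

For each power of two $\lambda\in[\Gamma n^{-p-1},\Gamma n^2]$, form $R$ from the first block and the loss $G/\lambda$, and approximately minimize it over residuals. *Accept* $\lambda$ if a value of at most $600L$ is found. By Lemma 3.6, with probability $1-O(Ln^{-9})$, every accepted $\lambda$ has $\mathtt{OPT}\le B\lambda$. By Lemma 3.5 and Markov's inequality, with probability $0.99$ the value $\lambda\in[\mathtt{OPT},2\mathtt{OPT})$ has $R(y^*)\le500L$, and is accepted.

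Let $\lambda_0$ be the least accepted value, and replace $G$ by $G/(B\lambda_0)$. Then
$$1/2B\le\mathtt{OPT}\le1.\tag{3.8}$$

**The iteration.** Now form $R$ from the second block, and let $X$ be the convex set of residuals with $R(y)\le600L$. With probability at least $0.98$, (3.7) holds, $X\subseteq\mathcal K$, and $R(y^*)\le500L$. Condition on all the events so far, which together have probability at least $0.94$.

Put $\Phi_1\equiv32R$. For $k=1,\dots,k_{\max}+1$, let $v_k\equiv\min_X\Phi_k$, and compute $y_k\in X$ with $\Phi_k(y_k)\le v_k+\eta$. For $k\le k_{\max}$, use a fresh block to form
$$F_k\equiv F(\,\cdot\mid y_k),\qquad\Phi_{k+1}\equiv\Phi_k+F_k.$$
The output is the average $\hat y$ of $y_2,\dots,y_{k_{\max}+1}$.

**Accuracy.** The function $\Phi_k-32R$ is convex, and $\Phi_k\ge v_k$ at the midpoint of $y_k$ and $y_{k+1}$. So (3.7) gives
$$\Phi_k(y_{k+1})\ge v_k+2\Delta(y_{k+1},y_k)-O(L\eta).$$
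Add $F_k(y_{k+1})$ and apply Lemma 3.7. The terms in $\Delta$ cancel, leaving
$$v_{k+1}-v_k\ge\|y_{k+1}\|_G+\big(F_k(y_k)-\|y_k\|_G\big)-O(L\eta).\tag{3.9}$$
If the event of Lemma 3.7 fails, then (3.9) is violated by at most $B+2J/\rho\le n^2$, because $v_{k+1}\ge v_k$ and $F_k(y_k)\le2J/\rho$. This has probability at most $n^{-9}$, so it is negligible in expectation.

The block defining $F_k$ is independent of $y_k$. By Lemma 3.5, therefore,
$$\mathbf E[v_{k+1}-v_k]\ge\mathbf E\|y_{k+1}\|_G-O(L\eta).$$
We have $v_1\ge0$. Since $y^*\in X$, Lemma 3.5 also gives
$$\mathbf Ev_{k_{\max}+1}\le\mathbf E\Phi_{k_{\max}+1}(y^*)\le O(L)+k_{\max}\big(\mathtt{OPT}+O(L\eta)\big).$$
Summing over $k$, and using convexity and (3.8),
$$\mathbf E\big[\|\hat y\|_G-\mathtt{OPT}\big]=O(L\eta)=O(c\varepsilon)\,\mathtt{OPT}.$$
The quantity in brackets is non-negative. For small $c$, Markov's inequality bounds it by $\varepsilon\,\mathtt{OPT}$ with probability $0.99$.

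**Running time.** Discard dependent columns, and choose coordinates in which $\Pi A$ has orthonormal columns. Distances between points $x$ then agree with distances between their residuals up to a factor of 2. By (3.1), the points with residual in $\mathcal K$ lie within $O(t_0n^4)$ of the minimizer of $\|\Pi(Ax-b)\|_2$, and we restrict each search to this ball.

All functions involved are convex and $(n^{O(1)}/t_0)$-Lipschitz, with values and subgradients computable in $\mathrm{poly}(m)$ time. Since $R(y^*)\le500L$, the feasible set contains a ball of radius $t_0/n^{O(1)}$. So the ellipsoid method [10] solves each of the $O(L)+k_{\max}$ programs to additive error $\eta$ in $\mathrm{poly}(m)$ time. ∎

## 4 Optimal Dependence on the Accuracy.

**Theorem 4.1.** *(Unrestricted Decoding) If the requirements on running time are dropped, Theorem 3.1 holds with $m=O(d\Lambda\varepsilon^{-2}\log^{14}n)$.*

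We use the recursive sketch of Braverman and Ostrovsky [5]. Its recovery errors carry independent signs, so it suffices to bound them in $\ell_2$.

**Fact 4.1.** *([6]) COUNT-SKETCH with $O(w\log n)$ rows returns, for a fixed $y\in\mathbb R^n$ and with probability at least $1-1/n$, a vector $\hat y$ with $\|\hat y-y\|_\infty\le\|y_{-w}\|_2/\sqrt w$. Here $y_{-w}$ is $y$ with its $w$ largest entries in magnitude removed.*

**Lemma 4.1.** *(One Vector) Let $\varepsilon\ge1/n$. There is a sketch with $O(\Lambda\varepsilon^{-2}L^{12})$ rows, independent of $G$, that estimates $\|y\|_G$ for any fixed $y\in\mathcal K$ to within $\varepsilon/10B$, with probability at least $2/3$.*

*Proof.* Let $\xi_{ij}$ be independent uniform signs, $T_0\equiv[n]$, and $T_{j+1}\equiv\{i\in T_j:\xi_{ij}=-1\}$. Write $f_i\equiv G(y_i)$. With probability at least $1-1/n$, the set $T_{2L}$ is empty. Then, by telescoping,
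$$\|y\|_G=\sum_{j<2L}2^j\sum_{i\in T_j}\xi_{ij}f_i.\tag{4.1}$$
Apply an independent COUNT-SKETCH, with $w=\Theta(\Lambda L^{10}/\varepsilon^2)$, to each restriction $y^{(j)}$ of $y$ to $T_j$. Put $\vartheta_j\equiv CL^22^{-j}\Lambda B/w$, for a large constant $C$. By (3.1) and Markov's inequality, with probability $0.9$,
$$\|y^{(j)}\|_G\le CL2^{-j}B\qquad\text{and}\qquad e_{t(\theta)}(y^{(j)})\le w\vartheta_j/\theta,$$
for all $j<2L$ and all $O(L)$ values $\theta\in\{\vartheta_j,2\vartheta_j,4\vartheta_j,\dots\}$ with $\theta\le2B$. For each such $\theta$, at most $w$ entries of $y^{(j)}$ exceed $t(\theta)$ in magnitude. So Fact 4.1 gives
$$\|\hat y^{(j)}-y^{(j)}\|_\infty\le t(\theta)\sqrt{\vartheta_j/\theta}.$$

For $i\in T_j$, use the least such $\theta\ge f_i$. Both $y_i$ and $\hat y_i^{(j)}$ lie in $\{G\le2^p\theta\}$, where $G$ is $O(\theta/t(\theta))$-Lipschitz. Thus, for a constant $C'$,
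$$|G(\hat y^{(j)}_i)-f_i|\le C'\sqrt{\vartheta_j\max\{f_i,\vartheta_j\}}.$$
Let $\hat f_{ij}\equiv(G(\hat y_i^{(j)})-(C'+1)\vartheta_j)_+$. This is zero when $f_i\le\vartheta_j$, so in all cases $(\hat f_{ij}-f_i)^2=O(\vartheta_jf_i)$. Hence
$$4^j\sum_{i\in T_j}(\hat f_{ij}-f_i)^2=O(\Lambda L^5/w).$$

Our estimate is (4.1) with $\hat f_{ij}$ in place of $f_i$. The signs $\xi_{ij}$ of level $j$ are independent of $T_j$ and of the $\hat f_{ij}$ of that level. By Hoeffding's inequality, with probability at least $1-1/n$, each level contributes error $O(L^3\sqrt{\Lambda/w})$. The total is at most $\varepsilon/10B$ if the constant in $w$ is large enough. ∎

### 4.1 Proof of Theorem 4.1.

Since $m\le n$, we have $\varepsilon\ge1/n$. Run the sketch of §3 with accuracy $1/2$. With probability at least $0.94$, it supplies the normalization (3.8) and a set $X$ with $y^*\in X\subseteq\mathcal K$.

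Measuring distances through $\Pi$, the decoder forms an $O(t_0/n^3)$-net of $X$, of size $n^{O(d)}$. On $\mathcal K$ the cost is $O(B\sqrt n/t_0)$-Lipschitz, so some net point costs at most $\mathtt{OPT}+\varepsilon/10B$.

Append $O(dL)$ independent copies of the sketch of Lemma 4.1. With probability $0.99$, their median estimate is within $\varepsilon/10B$ at every net point. The net point with the least estimate then costs at most $\mathtt{OPT}+3\varepsilon/10B\le(1+\varepsilon)\mathtt{OPT}$. The total number of rows is $O(d\Lambda\varepsilon^{-2}L^{14})$. ∎
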